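# CONCAVE MEANS OF GREEDY STEP SIZES AND THE BEST UNIFORM STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive definite linear system, the steepest descent and Orthomin step sizes each approach a two-cycle. Ascher, van den Doel, Huang and Svaiter observed that their harmonic mean instead tends to the best uniform step size, and proved this under a conjectured property of the residuals. We prove that conjecture and extend the result to every concave mean lying strictly between the two step sizes, and to weighted harmonic means of two or more greedy step sizes. If the initial residual has components in both extreme eigenspaces, then the step sizes converge geometrically and the residual decays at exactly the rate of the best uniform step. For analytic, strictly convex means and large condition numbers, the step sizes fail to converge from almost every start. Hence a weighted power mean has the convergence property for all matrices if and only if its exponent is at most one.

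**Mathematics Subject Classification.** 65F10, 65K05.

**Keywords and phrases.** Gradient descent, forward Euler, steepest descent, Orthomin, harmonic mean, Lyapunov function.

## 1. Introduction

A simple way to solve a discretized elliptic problem $A\mathbf x=\mathbf b$ is to march the ODE $\mathbf x'=\mathbf b-A\mathbf x$ in artificial time until it comes to rest. With forward Euler this reads

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf r_k,\qquad \mathbf r_k=\mathbf b-A\mathbf x_k, \tag{1.1}$$

so that $\mathbf r_{k+1}=(I-\alpha_kA)\mathbf r_k$. We take $A$ symmetric positive definite, which makes (1.1) gradient descent for $\frac12\mathbf x^TA\mathbf x-\mathbf b^T\mathbf x$. Let $\lambda_1>\dots>\lambda_m>0$, $m\ge2$, be the distinct eigenvalues of $A$, and let $\Pi_i$ be the orthogonal projectors onto the eigenspaces. The condition number, the best uniform step size and its reduction factor are

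$$\kappa=\frac{\lambda_1}{\lambda_m},\qquad \alpha^*=\frac2{\lambda_1+\lambda_m},\qquad \nu=\frac{\kappa-1}{\kappa+1}.$$

A greedy step size minimizes $\|\mathbf r_{k+1}\|_{A^l}$ for a fixed real $l$, where $\|\mathbf v\|_W^2=\mathbf v^TW\mathbf v$. It is given by

$$\alpha_k^{(l)}=\frac{\mathbf r_k^TA^{l+1}\mathbf r_k}{\mathbf r_k^TA^{l+2}\mathbf r_k}.$$

Steepest descent (SD) is the case $l=-1$, and Orthomin (OM) is $l=0$. Akaike [1] showed that the normalized SD residuals approach a two-cycle in the extreme eigenspaces; see also [6,9]. Pronzato, Wynn and Zhigljavsky [10] extended this to a large family of fixed norms and to Hilbert space; see also [8].

Averaging two greedy formulas changes the picture. Dai and Yang [4] proved that $\alpha_k=\|\mathbf r_k\|/\|A\mathbf r_k\|$, the geometric mean of the SD and OM step sizes, tends to $\alpha^*$. Other rules built from moments of the residual are studied in [7], and relaxed greedy steps in [3]. Ascher, van den Doel, Huang and Svaiter [2] introduced the harmonic mean (HM) of SD and OM and found numerically that it also tends to $\alpha^*$. Their Theorem 2.3 derives this limit from the assumption that asymptotically

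$$\mathbf r_{k+1}=\zeta D_k\mathbf r_k, \tag{1.2}$$

with $\zeta>0$ and $D_k$ diagonal with entries $\pm1$ in an eigenbasis. They leave an unconditional proof as an open problem [2, Remark 2.1], and report the same behavior for harmonic means of other pairs of greedy steps. We are not aware of a published proof of either observation.

We consider two families of rules, both containing HM. The first consists of the *harmonic rules*

$$\frac1{\alpha_k}=\sum_{l\in L}\frac{w_l}{\alpha_k^{(l)}},\qquad w_l>0,\quad \sum_{l\in L}w_l=1, \tag{1.3}$$

where $L$ is a finite set of at least two real numbers. The second consists of the homogeneous *means* of SD and OM,

$$\alpha_k=\alpha_k^{OM}\,\varphi(\rho_k),\qquad \rho_k=\alpha_k^{SD}/\alpha_k^{OM}, \tag{1.4a}$$

where $\varphi$ is continuous on $[1,\infty)$ and $1<\varphi(\rho)<\rho$ for $\rho>1$. Equivalently,

$$\alpha_k=c(\rho_k)\,\alpha_k^{SD}+\bigl(1-c(\rho_k)\bigr)\alpha_k^{OM},\qquad c(\rho)=\frac{\varphi(\rho)-1}{\rho-1}\in(0,1). \tag{1.4b}$$

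Call a mean *admissible* if $\varphi$ is nondecreasing and $c$ is nonincreasing. Every concave $\varphi$ is admissible: $c$ is a chord slope, and a concave function bounded below on a half line is nondecreasing. No smoothness is required.

**Example 1.1.** For $0<w<1$, the weighted power mean

$$\alpha_k=\bigl(w(\alpha_k^{SD})^q+(1-w)(\alpha_k^{OM})^q\bigr)^{1/q} \tag{1.5}$$

has $\varphi(\rho)=(w\rho^q+1-w)^{1/q}$, read as $\rho^w$ if $q=0$. This function is concave for $q\le1$ and strictly convex for $q>1$. With $w=\frac12$, the exponents $q=-1$ and $q=0$ give HM and the Dai–Yang step. The exponent $q=1$ gives the random combination RSDOM of [2] with its coefficient frozen.

In Section 2 we prove that $\alpha_k\to\alpha^*$ geometrically for all harmonic rules and all admissible means, provided $\Pi_1\mathbf r_0$ and $\Pi_m\mathbf r_0$ are nonzero. We also find the asymptotic form of $\mathbf r_k$, which yields (1.2). In Section 3 we show that convergence fails for analytic, strictly convex means when $\kappa$ is large, and that for admissible means the limit persists in Hilbert space. Section 4 summarizes.

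## 2. Averaging greedy step sizes

It is convenient to work with the reciprocal step size $s=1/\alpha$. For all our rules, $s$ depends on $\mathbf r$ only through the weights $p_i=\|\Pi_i\mathbf r\|^2/\|\mathbf r\|^2$. One iteration acts on these weights by

$$F(p)_i=\frac{(\lambda_i-s)^2p_i}{\sum_n(\lambda_n-s)^2p_n},\qquad s=s(p). \tag{2.1}$$

If $\mathbf r$ is an eigenvector, the method terminates in one step, and we exclude this case. Then $s$ lies strictly between the smallest and largest eigenvalues present in $\mathbf r$. These two components survive the step, so the next residual is not an eigenvector either.

Call $\mathbf r$, or $p$, *balanced* if exactly two eigenvalues are present and $s$ is their midpoint. Balanced points are fixed by $F$. In Sections 2.1 and 2.2 we construct a function $V$ that increases strictly at every other point. There a prime denotes the value of a quantity at the next iterate.

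### 2.1. Properties of the harmonic rules

For SD, the variance of the eigenvalues under the weights $p_i$ is nondecreasing [1]. One proof applies the Cauchy–Schwarz inequality to residuals two steps apart; cf. [5,6]. For a non-greedy step this argument leaves an error term. We apply it in several norms at once, and the error terms cancel.

Put $\mathbf r'=(A-sI)\mathbf r$ and $\mathbf r''=(A-s'I)\mathbf r'$. Write $(\cdot,\cdot)_l$ and $\|\cdot\|_l$ for the inner product and norm defined by $A^{l+1}$, and set

$$\sigma_l=\frac{\|\mathbf r'\|_l}{\|\mathbf r\|_l},\qquad V=\sum_{l\in L}w_l\sigma_l^2. \tag{2.2}$$

**Lemma 2.1.** *For a harmonic rule (1.3) we have $V'\ge V$, with equality only if $\mathbf r$ is balanced.*

*Proof.* Let $a_l=1/\alpha^{(l)}=(A\mathbf r,\mathbf r)_l/\|\mathbf r\|_l^2$. Since $A$ is self-adjoint in each inner product,

$$\sigma_l\sigma_l'\ge\frac{(\mathbf r'',\mathbf r)_l}{\|\mathbf r\|_l^2}=\frac{(\mathbf r',\mathbf r'+(s-s')\mathbf r)_l}{\|\mathbf r\|_l^2}=\sigma_l^2+(s-s')(a_l-s).$$

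By (1.3), $\sum w_l(a_l-s)=0$. Hence $\sum w_l\sigma_l\sigma_l'\ge V$, and

$$V'-V=\sum w_l(\sigma_l'-\sigma_l)^2+2\Bigl(\sum w_l\sigma_l\sigma_l'-V\Bigr)\ge0.$$

If equality holds, then $\sigma_l'=\sigma_l$ and $\mathbf r''=\sigma_l^2\mathbf r$ for every $l\in L$. Thus $\sigma_l$ is independent of $l$, and every eigenvalue present in $\mathbf r$ solves $(\lambda-s)(\lambda-s')=\sigma_l^2$. There are therefore exactly two of them, $\lambda_+>\lambda_-$. Now $\sigma_l^2$ is an average of $(\lambda_+-s)^2$ and $(\lambda_--s)^2$, with weights that differ for different $l$. So these two numbers are equal. □

### 2.2. Properties of the admissible means

Consider next (1.4). Let $a=1/\alpha^{SD}$ and $b=1/\alpha^{OM}$, so that $a<s<b$ and $\rho=b/a$. Define

$$\mu=\frac{a(b-s)}{s-a}>0,\qquad u=\frac a{a+\mu}\in(0,1).$$

Then

$$s=u(b+\mu)=\frac{\mathbf r^T(A+\mu I)A\mathbf r}{\mathbf r^T(A+\mu I)\mathbf r},\qquad \frac sb=\frac1{\varphi(\rho)},\qquad \frac\mu b=\frac{c(\rho)}{1-c(\rho)}. \tag{2.3}$$

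Admissibility thus says that $s/b$ and $\mu/b$ are both nonincreasing in $\rho$.

By (2.3), $s$ is the Rayleigh quotient in the inner product defined by $A+\mu I$. We take for $V$ the corresponding variance,

$$V=\frac{\|(A-sI)\mathbf r\|^2_{A+\mu I}}{\|\mathbf r\|^2_{A+\mu I}}. \tag{2.4}$$

If $\mu$ were constant, the method would belong to the family in [10], where this variance is shown to be nondecreasing. Here the inner product changes at every step, and we must control the effect of that change.

**Lemma 2.2.** *For an admissible mean we have $V'\ge V$, with equality only if $\mathbf r$ is balanced.*

*Proof.*

1\. *An identity for $V'-V$.* Let $\|\mathbf r\|=1$, and put

$$y=\|(A-aI)\mathbf r\|=\sqrt{a(b-a)},\qquad \mathbf d=\frac{(A-aI)\mathbf r}y,\qquad \tau=\frac y{a+\mu}.$$

Then $s-a=\tau y=\tau^2(a+\mu)$. The vectors

$$\mathbf r'=\frac{\mathbf d-\tau\mathbf r}{\sqrt{1+\tau^2}},\qquad \mathbf h=\frac{\mathbf r+\tau\mathbf d}{\sqrt{1+\tau^2}}$$

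form an orthonormal basis of the plane $\mathcal K=\operatorname{span}\{\mathbf r,A\mathbf r\}$. Since $(A-sI)\mathbf r=y\sqrt{1+\tau^2}\,\mathbf r'$, the vector $\mathbf r'$ is the next normalized residual, up to sign.

Apply $A-sI$ to $\mathbf h-\tau\mathbf r'=\sqrt{1+\tau^2}\,\mathbf r$ and use $y(1+\tau^2)=\tau(s+\mu)$. This gives $A\mathbf h=s\mathbf h+\tau(A+\mu I)\mathbf r'$. With $j=\tau^2(a'+\mu)$, it follows that for some $\mathbf z\perp\mathcal K$,

$$A\mathbf r'=a'\mathbf r'+\tau(a'+\mu)\mathbf h+\mathbf z,\qquad A\mathbf h=\tau(a'+\mu)\mathbf r'+(s+j)\mathbf h+\tau\mathbf z.$$

Put $\delta=\|\mathbf z\|^2$ and $\mathbf v=(A-a'I)\mathbf r'$. Then

$$y'^2=\|\mathbf v\|^2=j(a'+\mu)+\delta,\qquad \mathbf v^TA\mathbf v=y'^2(s+j)+\delta(j-s)+\mathbf z^TA\mathbf z. \tag{2.5}$$

Let $N=a'+\mu'$ and $J=s'-a'=y'^2/N$. Since $(A-s'I)\mathbf r'=\mathbf v-J\mathbf r'$, definition (2.4) gives

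$$V=j(s+\mu),\qquad V'=\frac{\mathbf v^TA\mathbf v}N+J(\mu'-J).$$

Substituting (2.5) and $J\mu'=j(a'+\mu)+\delta-Ja'$, we obtain

$$V'-V=-S(S+E)+\frac{\delta(\mu'-E)+\mathbf z^TA\mathbf z}N, \tag{2.6}$$

where

$$S=s'-s,\qquad E=s-a'-j=(1+\tau^2)(a-a'),\qquad S+E=J-j.$$

2\. *A lower bound.* Let $\hat{\mathbf r}=\mathbf r'-(\mathbf r^TA\mathbf r'/a)\mathbf r$. By (2.3), $\mathbf r^T(A+\mu I)\mathbf r'=0$, so $\mathbf r^TA\mathbf r'=\mu\tau/\sqrt{1+\tau^2}$. Therefore

$$\hat{\mathbf r}^TA\hat{\mathbf r}=\frac{a'}K,\qquad\text{where}\qquad \frac1K=1-\frac{\tau^2\mu^2}{aa'(1+\tau^2)}\in(0,1). \tag{2.7}$$

Here $1/K>0$ because $A$ is positive definite. Also $\mathbf z^TA\hat{\mathbf r}=\delta$, since $A\mathbf r\in\mathcal K$. The Cauchy–Schwarz inequality in the $A$ inner product gives $\mathbf z^TA\mathbf z\ge K\delta^2/a'$.

Introduce

$$X=\delta/a'\ge0,\qquad B=b'-b,\qquad P=j(\mu'-\mu)/N.$$

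From $b=a+y^2/a$ and (2.5),

$$b=a+\frac{\tau^2(a+\mu)^2}a,\qquad b'=a'+\frac{\tau^2(a'+\mu)^2}{a'}+X. \tag{2.8}$$

Subtracting these gives the first of the identities

$$E=K(X-B),\qquad S+E=u'X-P. \tag{2.9}$$

The second follows from $JN=j(a'+\mu)+\delta$. Thus (2.6) yields

$$V'-V\ge G:=-S(S+E)+u'X(\mu'+KB).$$

By (2.9), $G$ can be written in two ways:

$$G=PS+u'X(KB-S)+u'\mu'X, \tag{2.10a}$$

$$G=S(KB-S)+KX(u'B-S)+u'\mu'X. \tag{2.10b}$$

So far admissibility has not been used.

3\. *The case $\rho'<\rho$.* By (2.8),

$$\rho-1=\tau^2(1+\mu/a)^2,\qquad \rho'-1=\tau^2(1+\mu/a')^2+X/a'. \tag{2.11}$$

Hence $a'>a$, so $E<0$ and $B=X-E/K>0$. Admissibility gives $s'/b'\ge s/b$ and $\mu'/b'\ge\mu/b$, whence $S>0$ and $P>0$. Moreover $KB-S=(K-u')X+P>0$ by (2.9). So $G>0$ by (2.10a).

4\. *The case $\rho'\ge\rho$.* Put $\gamma=s'/b'$. By (2.3) and admissibility,

$$u'\mu'=(\gamma-u')b',\qquad u'<\gamma<1,\qquad S\le\gamma B,\qquad \mu'-\mu\le\mu B/b. \tag{2.12}$$

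There are four possibilities.

(a) Suppose $B<0$. Then $P<0$ and $S<u'B<0$. If $S\le KB$, use (2.10a); otherwise use (2.10b). In both instances the first term is positive and the others are nonnegative, so $G>0$.

(b) Suppose $B\ge0$ and $S<0$. Since $c(\rho')\le c(\rho)=\mu/(b+\mu)$, $a'<b'$ and $b'\ge b$, formula (1.4b) gives

$$\frac1{s'}\le\frac{c(\rho)}{a'}+\frac{1-c(\rho)}{b'}\le\frac{c(\rho)}{a'}+\frac{1-c(\rho)}b=\frac{a'+\mu}{a'(b+\mu)}.$$

Comparing with $s=a(b+\mu)/(a+\mu)$, we get

$$0<-S\le\frac{s\mu(a-a')}{a(a'+\mu)}.$$

In particular $a'<a$, so $0<E\le KX$. By (2.12), $P\le j\mu B/(bN)$. Using $s<b$ and $\tau^2\mu^2<aa'(1+\tau^2)$, we find

$$-PS\le\frac sb\cdot\frac{\tau^2\mu^2(a-a')B}{aN}\le u'EB\le u'KXB.$$

Hence $G\ge u'\mu'X>0$ by (2.10a).

(c) Suppose $B\ge0$ and $S>u'B$. By (2.12) we have $0<S<B$ and $u'\mu'\ge(S-u'B)b'/B$. So (2.10b) gives

$$G\ge S(KB-S)-(S-u'B)\,X\,(K-b'/B).$$

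This is positive if $K\le b'/B$. Otherwise, $E<s<b$ gives $X<B+b/K$, and therefore

$$X(K-b'/B)<KB-b'+b=(K-1)B<KB-S.$$

As $0<S-u'B<S$, again $G>0$.

(d) Suppose $0\le S\le u'B$. All terms in (2.10b) are nonnegative, so $G\ge u'\mu'X\ge0$.

5\. *Equality.* If $V'=V$, we must be in case 4(d) with $X=0$. Then $E=-KB\le0$ gives $a'\ge a$, while $\rho'\ge\rho$ and (2.11) give $a'\le a$. So $a'=a$. Since $\mathbf z=0$, the plane $\mathcal K$ is invariant, and $\mathbf r$ involves exactly two eigenvalues $\lambda_\pm$. Two weights are determined by their Rayleigh quotient, so the step leaves them unchanged. By (2.1), $(\lambda_+-s)^2=(\lambda_--s)^2$. □

### 2.3. Slowness of the averaged algorithms

We first look at residuals involving only two eigenvalues $\lambda_+>\lambda_-$. Put

$$\omega=\log\frac{p_+}{p_-},\qquad \xi(\omega)=\log\frac{s-\lambda_-}{\lambda_+-s}.$$

Then (2.1) becomes $\omega\mapsto\omega-2\xi(\omega)$, and the balanced points are the zeros of $\xi$. For any mean (1.4), we have by (2.3)

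$$\xi=\omega+\log\frac{\lambda_++\mu}{\lambda_-+\mu}. \tag{2.13}$$

Furthermore $da/d\omega>0$, and

$$b=\lambda_++\lambda_--\frac{\lambda_+\lambda_-}a,\qquad \frac{d\rho}{da}=\frac{\lambda_++\lambda_--2b}{a^2}. \tag{2.14}$$

**Lemma 2.3.** *For a harmonic rule or an admissible mean, $s(p)$ is locally Lipschitz. For each pair $\lambda_+>\lambda_-$, the function $\xi$ has exactly one zero $\omega^*$, and there is $\varepsilon>0$ such that for $\omega\ne\omega^*$ near $\omega^*$,*

$$\varepsilon\le\frac{\xi(\omega)}{\omega-\omega^*}\le1-\varepsilon.$$

*Proof.* A zero exists because $s\to\lambda_\pm$ as $\omega\to\pm\infty$.

For a harmonic rule, $s$ is smooth. Define $\pi_l\in(0,1)$ by $\pi_l/(1-\pi_l)=e^\omega(\lambda_+/\lambda_-)^{l+1}$, and let $\bar\pi=\sum w_l\pi_l$. Then $\xi=\log(\bar\pi/(1-\bar\pi))$ and

$$\frac{d\xi}{d\omega}=\frac{\sum w_l\pi_l(1-\pi_l)}{\bar\pi(1-\bar\pi)}. \tag{2.15}$$

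This lies in $(0,1)$, because the $\pi_l$ are distinct and $\pi(1-\pi)$ is strictly concave.

For an admissible mean, $\varphi$ is nondecreasing and $\varphi/\rho=1-(1-c)(1-1/\rho)$ is nonincreasing. So $s=b/\varphi(b/a)$ is nondecreasing in each of $a$ and $b$. By homogeneity, any increment of $\log s$ lies between the corresponding increments of $\log a$ and $\log b$. This proves the Lipschitz property. Since $a$ and $b$ have positive derivatives in $\omega$, it also shows that $\xi$ is strictly increasing and gives the lower bound.

At $\omega^*$ we have $2b>2s=\lambda_++\lambda_-$. By (2.14), $\rho$ is decreasing in $\omega$ nearby, so $\mu/b$ is nondecreasing there. Thus $\log\mu$ increases at least as fast as $\log b$. The last term of (2.13) therefore has difference quotients bounded above by a negative constant near $\omega^*$, which gives the upper bound. □

**Theorem 2.4.** *Apply (1.1) with a harmonic rule (1.3) or an admissible mean (1.4), in particular with any concave mean. Assume $\Pi_1\mathbf r_0\ne0$ and $\Pi_m\mathbf r_0\ne0$. Then there is $\vartheta\in(0,1)$ such that the following hold, with constants depending on $A$, $\mathbf r_0$ and the rule.*

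1. *The weights of $\mathbf r_k$ converge to the unique balanced point supported on $\{\lambda_1,\lambda_m\}$.*

2. *The step sizes satisfy*
$$\alpha_k=\frac2{\lambda_1+\lambda_m}+O(\vartheta^k).$$

3. *There are $C_1,C_m>0$ such that*
$$\mathbf r_k=\nu^k\bigl(C_m\Pi_m\mathbf r_0+(-1)^kC_1\Pi_1\mathbf r_0+O(\vartheta^k)\bigr).$$
*In particular, (1.2) holds with $\zeta=\nu$ and $D_k=I-2\Pi_1$, up to a relative error $O(\vartheta^k)$.*

4. *As $tol\to0$, the number of steps needed to reach $\|\mathbf r_k\|\le tol\,\|\mathbf r_0\|$ is*
$$\frac{\log(1/tol)}{\log(1/\nu)}+O(1),\qquad\text{where}\qquad \frac{\kappa-1}2\le\frac1{\log(1/\nu)}\le\frac\kappa2.$$

*Proof.*

1\. Let $p^{(k)}$ be the weights of $\mathbf r_k$, and let $V$ be given by (2.2) or (2.4). On the simplex with its vertices removed, $F$ and $V$ are continuous, and $0<V\le C\sum_ip_i(\lambda_i-s)^2$ by equivalence of norms. As $p$ tends to the $i$th vertex, $s\to\lambda_i$ and so $V\to0$. Hence $\{V\ge V(p^{(0)})\}$ is compact.

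By Lemmas 2.1 and 2.2, the orbit stays in this set and $V(p^{(k)})$ converges. Every limit point $p$ then satisfies $V(F(p))=V(p)$, so it is balanced and fixed by $F$. It follows that $p^{(k+1)}-p^{(k)}\to0$. By Lemma 2.3 there are finitely many balanced points. Thus $p^{(k)}$ converges to one of them, supported on $\lambda_i>\lambda_n$, say.

We identify this pair as in [1,2]. We have $p_1^{(k)}>0$ for all $k$. If $i\ne1$, then $|\lambda_1-s_k|/|\lambda_i-s_k|$ has a limit greater than one, so $p_1^{(k)}/p_i^{(k)}\to\infty$. This is impossible, as $p_i^{(k)}$ has a positive limit. Hence $i=1$, and likewise $n=m$.

2\. For $1<i<m$, the limit of $|\lambda_i-s_k|/|\lambda_m-s_k|$ is less than one. So $p_i^{(k)}=O(\vartheta_0^k)$ for some $\vartheta_0<1$. Let $\omega_k=\log(p_1^{(k)}/p_m^{(k)})$. Since $s$ is locally Lipschitz,

$$\omega_{k+1}=\omega_k-2\xi(\omega_k)+O(\vartheta_0^k).$$

By Lemma 2.3, for large $k$,

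$$|\omega_{k+1}-\omega^*|\le(1-2\varepsilon)|\omega_k-\omega^*|+O(\vartheta_0^k).$$

Thus $p^{(k)}$, and with it $\alpha_k$, converges geometrically.

3\. The factors $(1-\alpha_k\lambda_m)/\nu$ and $(\alpha_k\lambda_1-1)/\nu$ are positive and equal to $1+O(\vartheta^k)$. Their partial products therefore converge geometrically to positive limits $C_m$ and $C_1$. For $1<i<m$, the limit of $|1-\alpha_k\lambda_i|$ is less than $\nu$. After enlarging $\vartheta<1$ if necessary, these components are absorbed in the error term.

4\. By Part 3, $\nu^{-k}\|\mathbf r_k\|$ has a positive limit. Finally, $2/\kappa\le\log\frac{\kappa+1}{\kappa-1}\le2/(\kappa-1)$. □

**Remark 2.1.** If an extreme component of $\mathbf r_0$ vanishes, the theorem applies with the extreme eigenvalues actually present in $\mathbf r_0$, as long as there are at least two. The strict inequalities $1<\varphi<\rho$ exclude SD and OM themselves, which have two-cycles.

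**Remark 2.2.** More can be said for HM. In the limit $a+b=\lambda_1+\lambda_m$, so (2.14) gives $a_k\to\sqrt{\lambda_1\lambda_m}$. The two quotients that the method computes thus determine both extreme eigenvalues.

There is also a slowness bound valid from the first step. Here $\mu=a$, so (2.8) gives

$$b'-a'\ge(b-a)\frac{(a+a')^2}{4aa'}\ge b-a.$$

With $g=b_0-a_0$, it follows that $s_k\ge\lambda_m+g/2$. Hence, for every $k\ge0$,

$$\|\mathbf r_k\|\ge\Bigl(\frac g{g+2\lambda_m}\Bigr)^k\|\Pi_m\mathbf r_0\|.$$

## 3. The range of validity

We now ask how much of Section 2 survives for other means, and for operators whose spectrum need not be finite.

### 3.1. Convex means

The arithmetic means, for which $c$ is constant, are both concave and convex. The behavior changes immediately beyond them.

**Theorem 3.1.** *Let the function $\varphi$ in (1.4) be strictly convex and real analytic on $(1,\infty)$. There is $\kappa_0$, depending only on $\varphi$, such that for every symmetric positive definite $A$ with $\kappa>\kappa_0$, the sequence $\alpha_k$ fails to converge for Lebesgue almost every $\mathbf r_0$.*

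*Proof.* Scale $A$ so that $\lambda_1+\lambda_m=2$. Then $\lambda_1\lambda_m\to0$ as $\kappa\to\infty$.

1\. *The balanced point is unstable.* Strict convexity gives $dc/d\rho>0$. It also makes $\varphi$ increasing and unbounded, so $\varphi(\rho^*)=2$ for a unique $\rho^*>1$. At any balanced point on $\{\lambda_1,\lambda_m\}$ we have $s=1$, $b=\varphi(\rho)$ and $a=\varphi(\rho)/\rho$. By (2.14),

$$\lambda_1\lambda_m=\varphi(\rho)\bigl(2-\varphi(\rho)\bigr)/\rho.$$

Hence $\rho<\rho^*$ and $0<2-\varphi(\rho)\le\rho^*\lambda_1\lambda_m$. As $\kappa\to\infty$, uniformly over such points, $\rho\to\rho^*$, $b\to2$ and $a\to2/\rho^*$. By (2.3) and (2.14),

$$\frac{d\log\mu}{da}=\frac{\lambda_1\lambda_m}{a^2b}+\frac{dc/d\rho}{c(1-c)}\cdot\frac{2-2b}{a^2},$$

and this has a negative limit. So for $\kappa$ above some $\kappa_0$, (2.13) gives $d\xi/d\omega>1$ at every zero of $\xi$. In particular the zero $\omega^*$ is unique.

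2\. *Convergent step sizes force convergence to that point.* Suppose $p_1^{(0)},p_m^{(0)}>0$ and $s_k\to s_\infty$. If $s_\infty<1$, then $\lambda_1$ is the unique eigenvalue farthest from $s_\infty$. So $p_1^{(k)}\to1$ and $s_k\to\lambda_1>1$, a contradiction. Similarly $s_\infty>1$ is impossible. Thus $s_\infty=1$, the interior weights tend to zero, and $p^{(k)}$ tends to the balanced point of Part 1.

3\. *This happens only on a null set.* We use a standard cone argument. In the coordinates $\omega=\log(p_1/p_m)$ and $v_i=p_i/p_m$, $1<i<m$, the map $F$ is analytic on $\mathbb R\times[0,\infty)^{m-2}$. At $(\omega,0)$ its Jacobian is block upper triangular, with diagonal blocks

$$1-2\frac{d\xi}{d\omega}\qquad\text{and}\qquad \operatorname{diag}\Bigl(\frac{(\lambda_i-s)^2}{(\lambda_m-s)^2}\Bigr). \tag{3.1}$$

At $\omega^*$, the first is less than $-1$ and the second has norm less than one. Rescale $v$ to make the off-diagonal block small. There are then $\eta>0$ and a compact convex relative neighborhood $U$ of $(\omega^*,0)$ with the following property. If two points of $U$ differ by $(\Delta\omega,\Delta v)$ with $|\Delta\omega|>\|\Delta v\|$, then their images satisfy the same inequality, and $|\Delta\omega|$ grows by a factor of at least $1+\eta$.

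Let $Z$ be the closed set of points whose forward orbit stays in $U$. By the above, $Z$ meets each line $v=\text{const}$ at most once, so it is null.

By (3.1), $\det DF(\omega,0)\ne0$ for $\omega\ne\omega^*$ close to $\omega^*$. By analyticity, $F$ is a local diffeomorphism off a null set, so preimages of null sets are null. Hence $\bigcup_kF^{-k}(Z)$, which contains every point attracted to $(\omega^*,0)$, is null. The map $\mathbf r_0\mapsto(\omega,v)$ is a submersion wherever all $\Pi_i\mathbf r_0\ne0$, and the claim follows. □

Together with Theorem 2.4 and Example 1.1, this classifies the power means.

**Corollary 3.2.** *Fix $0<w<1$ and $q\in\mathbb R$. The step sizes (1.5) tend to $\alpha^*$ for every symmetric positive definite $A$ and every $\mathbf r_0$ with $\Pi_1\mathbf r_0,\Pi_m\mathbf r_0\ne0$ if and only if $q\le1$.*

### 3.2. Bounded operators

Following [10], we may replace the weights $p_i$ by the normalized spectral measure of the residual. There can now be a continuum of balanced points, so we must rule out a slow drift among them.

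**Theorem 3.3.** *Let $A$ be a bounded self-adjoint operator on a real Hilbert space, with spectrum in $(0,\infty)$. Suppose the support of the spectral measure of $\mathbf r_0$ has minimum $\lambda_m$ and maximum $\lambda_1>\lambda_m$. Then for every admissible mean, $\alpha_k\to\alpha^*$ and $\|\mathbf r_{k+1}\|/\|\mathbf r_k\|\to\nu$.*

*Proof.* The proof of Lemma 2.2 does not use finite dimensionality. It applies to any probability measure on $[\lambda_m,\lambda_1]$ other than a point mass, by taking $A$ to be multiplication by $\lambda$ in $L^2$. On these measures $F$ and $V$ are weakly continuous, and $V\to0$ at the point masses. As in Theorem 2.4, the orbit stays in a weakly compact set containing no point mass, $V_k$ increases to some $R^2>0$, and every limit measure is balanced.

In the notation of Lemma 2.2, it follows that $B_k\to0$ and $\|(A-s_kI)\mathbf r_k\|/\|\mathbf r_k\|\to R$. By compactness, $K_k$ is bounded, while $y_k$ and $1-u_k$ are bounded away from zero.

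The proof of that lemma gives $G\ge u'\mu'X=(1-u')\delta$ in every case except 4(c). In case 4(c), (2.10b) and (2.12) give $G\ge(1-u')\delta\,(1-KB/b')$. Since $\sum G_k<\infty$, we conclude that $\sum\delta_k<\infty$.

Let $t=a'+s+j$ be the trace of the compression of $A$ to $\mathcal K$. At the next iterate this trace is $a'+\mathbf v^TA\mathbf v/y'^2$, which equals $t+O(\delta)$ by (2.5). So $t_k$ converges. At a balanced measure $t=2s$, and therefore $s_k$ converges to some $s_\infty$. Every limit measure is supported on the points $s_\infty\pm R\in[\lambda_m,\lambda_1]$.

Each neighborhood of $\lambda_1$ has positive mass at every step, because $s_k<\lambda_1$. If $s_\infty+R<\lambda_1$, the mass of a small such neighborhood would eventually grow geometrically, which is impossible. Hence $s_\infty+R=\lambda_1$, and likewise $s_\infty-R=\lambda_m$. This gives $1/s_\infty=\alpha^*$ and $R/s_\infty=\nu$. □

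## 4. Conclusions

The conjecture underlying the harmonic mean part of Theorem 2.3 in [2] is true. Its conclusion holds, with geometric convergence, for all harmonic rules (1.3) and all admissible means (1.4), whenever the initial residual contains both extreme components. These rules find the best uniform forward Euler step without being given any spectral information, and they inherit its cost of about $\frac\kappa2\log(1/tol)$ steps as $tol\to0$.

For weighted power means, the arithmetic mean is the exact boundary of this behavior. Theorem 3.1 does not identify the attractors of the convex means, nor does it claim that those methods are faster. Our arguments also use the same mean at every step, so they do not apply to the alternating and random variants of [2].

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math. Tokyo* **11** (1959) 1–16.

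[2] U.M. Ascher, K. van den Doel, H. Huang and B.F. Svaiter, Gradient descent and fast artificial time integration. *ESAIM: M2AN* **43** (2009) 689–708.

[3] J.-P. Chehab, G. Kemlin, M. Raydan and Y. Saad, Eigenvector-based acceleration strategies for gradient-type methods. arXiv:2601.11145 (2026).

[4] Y.H. Dai and X.Q. Yang, A new gradient method with an optimal stepsize property. *Comput. Optim. Appl.* **33** (2006) 73–88.

[5] V. Faber, J. Liesen and P. Tichý, On the Forsythe conjecture. *BIT* **63** (2023) 49.

[6] G.E. Forsythe, On the asymptotic directions of the s-dimensional optimum gradient method. *Numer. Math.* **11** (1968) 57–76.

[7] R. Haycroft, L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, Optimal experimental design and quadratic optimization. *Tatra Mt. Math. Publ.* **39** (2008) 115–123.

[8] Y. Huang, Y.-H. Dai, X.-W. Liu and H. Zhang, On the asymptotic convergence and acceleration of gradient methods. *J. Sci. Comput.* **90** (2022) 7.

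[9] J. Nocedal, A. Sartenaer and C. Zhu, On the behavior of the gradient norm in the steepest descent method. *Comput. Optim. Appl.* **22** (2002) 5–35.

[10] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.* **107** (2006) 409–438.
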